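# Optimal Conservatism of Polynomial-Time Reach-Avoid Certification for Linear Systems with High-Dimensional Disturbances, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. certify in polynomial time that a state can safely reach a target under disturbances of bounded Euclidean norm. We ask how much less conservative such a certificate can be. We consider linear dynamics, polyhedral constraints, a fixed arrival time $T$ and $m$-dimensional disturbances. The *loss* of a certificate is the ratio of the largest tolerable disturbance radius to the certified one. Open-loop certificates have unbounded loss, and affine feedback can lose a factor of order $\sqrt{mT}$. Given a strictly feasible nominal trajectory, we construct a polynomial-time certificate with loss $T^{1/2}m^{1/4}$ up to logarithmic factors, together with a causal controller that attains the certified radius. Under the randomized Exponential Time Hypothesis, we prove that this loss is optimal up to logarithmic factors when $m\ge T^2$. For $m<T^2$, our lower bound is $(mT)^{1/3}$ up to a logarithmic factor, and a gap remains. The hard systems have state and control dimensions polynomial in $mT$.

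**Index Terms:** Reachability, robust control, computational complexity.

## I. Introduction

A learned controller can be trusted in a safety-critical task only after it has been checked. Li et al. [1] learn a reach-avoid (RA) policy, roll it out once without disturbance, and certify the resulting control sequence using Lipschitz constants or second-order cone programming (SOCP). Both tests are deterministic and take time polynomial in the dimension and the horizon. Both are also conservative, since the certified controls never react to the disturbance.

In this work, we study how much of this conservatism can be removed in polynomial time. We take linear dynamics and polyhedral sets, for which the SOCP test of [1] needs no linearization or surrogate sets. We keep its Euclidean disturbance bound at each stage and its common arrival time $T$. Specifically:

1) We propose a certificate that solves one SOCP and one linear program (LP), and returns a scaled geometric mean of their values (Section IV). The LP tests only polynomially many disturbance sequences. We show that the result nevertheless covers all sequences, by constructing a controller that works on all dyadic time scales at once.

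2) We prove that the loss is $O(T^{1/2}m^{1/4})$ times logarithmic factors in $T$ and in the number of constraints (Section V). The worst-case loss of affine feedback is larger by a factor of about $m^{1/4}$.

3) Under the randomized Exponential Time Hypothesis (ETH), we prove that every polynomial-time certifier loses $\min\{T^{1/2}m^{1/4},(mT)^{1/3}\}$, up to a logarithmic factor, on some systems of size polynomial in $mT$ (Section VI). This matches our certificate when $m\ge T^2$. The bound holds even if the certifier knows an optimal policy, so better learning cannot remove it.

## II. Related works

**Feedback certificates.** Affine disturbance feedback is the standard tractable improvement of open-loop robust control [2], [3]. Bertsimas and Goyal [4] prove square-root bounds on its suboptimality in two-stage problems. The closest guarantees to ours are the fourth-root bounds for piecewise affine policies in [5], extended to many stages in [6]. They concern covering constraints with nonnegative right-hand sides and a single ball of nonnegative uncertainties. That model excludes the two-sided control bounds of an RA problem. Hadjiyiannis, Goulart and Kuhn [7] extract scenarios from an affine policy to estimate its suboptimality. Our LP uses similar scenarios, but we use its value to enlarge the certified radius.

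**Lower bounds.** With one disturbance stage, our problem contains Euclidean norm maximization over a polytope. The optimal ratio in the oracle model is $\sqrt{m/\log m}$ [8]. For explicit polytopes, constant-factor inapproximability [9] and parameterized hardness [10] are known. Hopkins and Tiegel [11] recently obtained polynomial improvements for the related static $2\to q$ norm problem. Two-stage robust covering has nearly logarithmic hardness [12], and sampling-based reachability has exponential sample lower bounds [13]. To our knowledge, the joint dependence on $m$ and $T$ under causal feedback has not been determined before.

**Techniques.** Our controller combines the exponential potential of online load balancing [14] with the dyadic decomposition behind the Rademacher–Menshov inequality. Our reduction checks a coded witness through its rows and columns, an idea from communication complexity and parameterized inapproximability [15], [16]. It also uses standard list-recovery and norm estimates for random codes.

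## III. Problem Formulation

We consider the dynamics
$$x_{t+1}=Ax_t+Bu_t+Dd_t+o,\qquad u_t\in\mathcal U,\quad d_t\in\mathbb R^m,\quad \|d_t\|\le\epsilon, \tag{1}$$
where $x_t\in\mathbb R^n$, $o$ is a constant drift, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal U$ is a bounded polytope. The target set $\mathcal T$ and the constraint set $\mathcal C$ are open polyhedra. All three are given by inequalities.

As in [1], the *RA set* $\mathcal R(\epsilon)$ consists of the states from which some policy reaches $\mathcal T$ without leaving $\mathcal C$, for all disturbances. Let $\mathcal R_T(\epsilon)$ be the set of states from which a causal controller can ensure $x_0,\dots,x_T\in\mathcal C$ and $x_T\in\mathcal T$. Backward induction gives $\mathcal R_T(\epsilon)\subseteq\mathcal R(\epsilon)$.

An *instance* consists of these data in rational form, a horizon $T$ in unary, a state $\bar x_0$, and nominal controls $\bar u_t$ whose disturbance-free trajectory satisfies all inequalities strictly. Its *tolerance* is
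$$\epsilon^*:=\sup\{\epsilon:\bar x_0\in\mathcal R_T(\epsilon)\}>0,$$
which we assume is finite. A *certifier* is an algorithm that returns $\hat\epsilon$ with $\bar x_0\in\mathcal R(\hat\epsilon)$. Its *loss* on the instance is $\epsilon^*/\hat\epsilon$.

Write $w_t:=d_{t-1}$ and $\tilde u_t:=u_t-\bar u_t$, so that $\tilde u_t$ may depend on $w_1,\dots,w_t$. Eliminating the states turns the control, constraint and target inequalities into $N$ rows
$$\sum_{t=0}^{T-1}H_t\tilde u_t+\sum_{t=1}^{T}G_tw_t\le b,\qquad b>0. \tag{2}$$
A winning controller satisfies (2), and a controller that satisfies (2) strictly is winning. Define
$$\mathcal H_t:=\sum_{\tau\ge t}\operatorname{range}H_\tau,\qquad \mathcal H_T:=\{0\},\qquad \mathcal S:=b+\mathcal H_0 .$$
The decreasing subspaces $\mathcal H_t$ contain the corrections still available at stage $t$. The set $\mathcal S$ contains the slack vectors of all open-loop plans. Since $\mathcal U$ is bounded, every nonzero vector in $\mathcal H_0$ has a positive entry.

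**Running example, delayed cancellation.** Let $T\ge2$ and $n'=m(T-1)$. For absolute constants $c,C>0$, there is a sign matrix $B_0$ of size $n'\times Cn'$ with $\|B_0^\top y\|_1\ge cn'\|y\|$ for all $y$ [17]. Let a shift register store $w=(w_1,\dots,w_{T-1})$. The last control $u$, with $\|u\|_\infty\le1$, must achieve $\|w-B_0u\|_\infty<\delta$, where $0<\delta\le1$. The image of the cube under $B_0$ contains the ball of radius $cn'$, so $\epsilon^*\ge cm\sqrt{T-1}$.

A fixed control sequence tolerates only $\epsilon<\delta$. Both certificates of [1] therefore have unbounded loss as $\delta\to0$.

An affine policy can be taken linear by symmetry, say $u=Kw$. The control bound forces each row of $K$ to have $\ell_1$ norm at most $\sqrt m/\epsilon$, so $\operatorname{tr}(B_0K)\le Cn'\sqrt m/\epsilon$. Disturbances along the coordinate axes force $(B_0K)_{jj}>1-1/\epsilon$. Hence $\epsilon\le1+C\sqrt m$, and affine feedback loses $\Omega(\sqrt{mT})$.

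## IV. A New Reach-Avoid Certificate

In this section, we define the certificate and prove that it is sound. Throughout, let
$$k:=\lfloor\log_2T\rfloor+1,\qquad \Lambda:=\ln(32N).$$

### A. Two convex programs

For $1\le j\le T$, let $\omega(j)$ be the largest power of two dividing $j$, and set
$$j^-:=j-\omega(j),\qquad I_j:=\{j,\dots,j+\omega(j)-1\}\cap\{1,\dots,T\}.$$
By binary expansion, $t\in I_j$ exactly when $j$ is a positive term of the chain $t,t^-,(t^-)^-,\dots$. In particular, each stage lies in at most $k$ of the windows $I_j$.

The first program seeks an affine response $Y=[Y_1,\dots,Y_T]\in\mathbb R^{N\times mT}$ to disturbances of bounded total energy. Denoting the rows of $Y$ by $a_i$, it is the SOCP
$$\max\ \alpha\quad\text{s.t.}\quad s\in\mathcal S,\quad \operatorname{range}(Y_t-\alpha G_t)\subseteq\mathcal H_t\ \ \forall t,\quad \|a_i\|\le s_i\ \ \forall i. \tag{3}$$

Fix a feasible point of (3). Let $a_{ij}$ be the part of $a_i$ belonging to the stages in $I_j$, and let $G_{I_j}:=[G_t]_{t\in I_j}$. The second program tests each $a_{ij}$ as a disturbance sequence. It is the LP
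$$\max\ \beta\quad\text{s.t.}\quad s'\in\mathcal S,\quad s'\ge0,\quad c_{ij}^\pm\in\mathcal H_j,\quad c_{ij}^\pm\pm\beta\,G_{I_j}\frac{a_{ij}}{\|a_{ij}\|}\le s', \tag{4}$$
with constraints for both signs and all $(i,j)$ such that $a_{ij}\ne0$.

Given feasible points with $\alpha,\beta>0$, the certified radius is
$$\hat\epsilon:=\frac16\sqrt{\frac{\alpha\beta}{k^3\Lambda T}}. \tag{5}$$

Let $\sigma:=(b+s+s')/3$. This is a positive vector in $\mathcal S$. For the rest of this section, we divide row $i$ of all data by $\sigma_i$. This preserves feasibility in (3) and (4), and it gives $\sigma=\mathbf 1$ and $s_i,s_i'\le3$.

Our controller will assign probability weights $p_t$ to the rows of (2). The following result says that a disturbance can do much damage to the weighted rows only if the weights move a long way. Square roots of vectors are taken entrywise.

**Lemma 1 (Damage requires movement).** *Let $p_1,\dots,p_T\in\mathbb R^N$ be probability vectors with $p_t\perp\mathcal H_t$. Set $p_0:=0$ and $E:=\sum_{j=1}^T\|\sqrt{p_j}-\sqrt{p_{j^-}}\|^2$. Then*
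$$\sum_{t=1}^T\|G_t^\top p_t\|\le6k\sqrt{\frac{TE}{\alpha\beta}} .$$

*Proof.* Let $\Delta_j:=p_j-p_{j^-}$ and $y_j:=G_{I_j}^\top\Delta_j$. Both $p_j$ and $p_{j^-}$ are orthogonal to $\mathcal H_j$, and hence to $\mathcal H_t$ for every $t\in I_j$. Therefore (3) gives
$$\alpha y_j=\sum_i\Delta_j(i)\,a_{ij}.$$
Multiplying the inequalities in (4) by $p\in\{p_j,p_{j^-}\}$ gives $\beta|\langle a_{ij},G_{I_j}^\top p\rangle|\le3\|a_{ij}\|$. Thus $\beta|\langle a_{ij},y_j\rangle|\le6\|a_{ij}\|$. Combining the two facts,
$$\alpha\beta\|y_j\|^2\le6\sum_i|\Delta_j(i)|\,\|a_{ij}\|. \tag{6}$$

Let $\delta_j:=\sqrt{p_j}-\sqrt{p_{j^-}}$ and $E_i:=\sum_j\delta_j(i)^2$. Telescoping along the chain of $t$ gives
$$\sqrt{p_t(i)}=\sum_{j:\,t\in I_j}\delta_j(i)\le\sqrt{kE_i}.$$
Hence $|\Delta_j(i)|\le2\sqrt{kE_i}\,|\delta_j(i)|$. Also, $\sum_j\|a_{ij}\|^2\le k\|a_i\|^2\le9k$. By Cauchy–Schwarz, $\sum_j|\Delta_j(i)|\,\|a_{ij}\|\le6kE_i$. Summing (6) over $j$ yields $\sum_j\|y_j\|^2\le36kE/(\alpha\beta)$.

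Finally, $p_t=\sum_{j:\,t\in I_j}\Delta_j$ and $\sum_j|I_j|\le kT$. Therefore
$$\sum_t\|G_t^\top p_t\|\le\sum_j\sqrt{|I_j|}\,\|y_j\|\le\sqrt{kT}\Big(\sum_j\|y_j\|^2\Big)^{1/2},$$
which proves the claim. ∎

### B. A multiscale controller

Lemma 1 measures movement on all dyadic time scales, so the controller needs a potential that decreases with movement on each of them. It keeps one account $L_\omega\in\mathbb R^N$ per scale and evaluates it with the soft maximum
$$F(L):=\frac1\eta\ln\sum_{i=1}^Ne^{\eta L(i)},\qquad\eta:=2k\Lambda .$$

> **Algorithm 1: Multiscale certified control**
>
> **Initialization:** Choose a plan $\tilde u_0,\dots,\tilde u_{T-1}$ with slack $\sigma$, and apply its first control. Set $L_\omega\gets0$ for $\omega=1,2,4,\dots,2^{k-1}$.
>
> **For** $t=1,\dots,T$:
> 1. Recover $G_tw_t$ from the observed state $x_t$.
> 2. Let $\Omega_t$ be the set of scales $\omega$ dividing $t$. Choose $c_t\in\mathcal H_t$ to minimize $F(L)$, where $L:=\big(G_tw_t+c_t+\sum_{\omega\in\Omega_t}L_\omega\big)/|\Omega_t|$.
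> 3. Set $L_\omega\gets L$ for every $\omega\in\Omega_t$.
> 4. If $t<T$, change the remaining plan so that the left side of (2) changes by $c_t$, and apply the control for stage $t$.

Step 2 is a smooth convex minimization over a subspace. Its minimum is attained, because $F(L)\ge\max_iL(i)$ and every nonzero vector in $\mathcal H_t$ has a positive entry.

**Theorem 1 (Soundness).** *For any feasible points of (3) and (4) with $\alpha,\beta>0$, Algorithm 1 satisfies (2) strictly whenever $\|w_t\|\le\hat\epsilon$ for all $t$. In particular, $\bar x_0\in\mathcal R_T(\hat\epsilon)$.*

*Proof.* At the end, the accounts sum to $\sum_t(G_tw_t+c_t)$. We must show that each entry of this vector is below $\sigma_i=1$. It suffices to show that the potential $\Psi:=\sum_\omega F(L_\omega)$ ends below $1$. Initially, $\Psi=(k\ln N)/\eta$.

Every gradient of $F$ is a probability vector, and direct substitution gives
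$$F(L)-F(L')=\langle\nabla F(L),L-L'\rangle-\tfrac1\eta\,\mathrm{KL}\big(\nabla F(L)\,\|\,\nabla F(L')\big).$$
Let $p_t:=\nabla F(L)$ at the minimizer of stage $t$. Optimality gives $p_t\perp\mathcal H_t$. Summing the identity over $\omega\in\Omega_t$, with the old account values as $L'$, shows that $\Psi$ changes by
$$\langle p_t,G_tw_t\rangle-\frac1\eta\sum_{\omega\in\Omega_t}\mathrm{KL}\big(p_t\,\|\,\nabla F(L_\omega)\big).$$

If $t^->0$, the account of scale $\omega(t)$ was last set at stage $t^-$, so its gradient is $p_{t^-}$. We keep this term, use the standard bound $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$, and discard the other nonnegative divergences. The $k$ stages with $t^-=0$ each contribute $1$ to $E$. By Lemma 1, the final potential satisfies
$$\Psi\le\frac{k\ln N}\eta+6k\hat\epsilon\sqrt{\frac{TE}{\alpha\beta}}-\frac{E-k}\eta=\frac{1+\ln N}{2\Lambda}+\sqrt{\frac E{k\Lambda}}-\frac E{2k\Lambda}.$$
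The first term on the right is below $1/2$. The other two sum to at most $1/2$, since $x-x^2/2\le1/2$. ∎

## V. Bounding the Conservatism

In this section, we compare (3) and (4) with the true tolerance. The key point is that (3) loses only about $\sqrt m$, with no power of $T$.

**Theorem 2 (Loss).** *The value $\alpha=\epsilon^*/(17\sqrt{m\Lambda})$ is feasible in (3). For every choice of $Y$, each $\beta\in(0,\epsilon^*)$ is feasible in (4). Consequently, a deterministic polynomial-time certifier has loss*
$$O\big(T^{1/2}m^{1/4}\,k^{3/2}\Lambda^{3/4}\big).$$

*Proof.* Fix $0<\epsilon<\epsilon^*$ and a controller that wins at radius $\epsilon$.

*The LP.* Let $s'$ be the slack this controller leaves when all disturbances vanish. Now run it on the sequence equal to $\pm\epsilon a_{ij}/\|a_{ij}\|$ on $I_j$ and zero elsewhere. This sequence is admissible. By causality, the two runs use the same controls before stage $j$. Their difference supplies $c_{ij}^\pm\in\mathcal H_j$, so $\beta=\epsilon$ is feasible.

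*The SOCP.* Suppose that some $\alpha>0$ is infeasible. Then the affine space of pairs $(s,Y)$ in (3) is disjoint from the cone $\{\|a_i\|\le s_i\ \forall i\}$. Hence a nonzero functional $\bar p^\top s-\sum_t\operatorname{tr}(Z_t^\top Y_t)$ is nonnegative on the cone and nonpositive on the affine space. Let $z_i$ be the rows of $[Z_1,\dots,Z_T]$, and let $Q_t:=G_t^\top Z_t$. These two properties give
$$\|z_i\|\le\bar p_i,\qquad\bar p\perp\mathcal H_0,\qquad\operatorname{range}Z_t\perp\mathcal H_t,\qquad0<\bar p^\top b\le\alpha\sum_t\operatorname{tr}Q_t. \tag{7}$$

We turn (7) into a random disturbance. Let $\xi_t\in\{\pm1\}^m$ be independent and uniform, and let $\lambda:=\sqrt{18\Lambda}$. Define $p_0:=\bar p$ and
$$p_t:=p_{t-1}+\chi_tZ_t\xi_t/\lambda,$$
where $\chi_t=1$ if $|Z_t\xi_t|/\lambda\le p_{t-1}$ entrywise, and $\chi_t=0$ otherwise. The indicator $\chi_t$ is unchanged when $\xi_t$ changes sign. Thus $(p_t)$ is a nonnegative martingale with $p_t\perp\mathcal H_t$.

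Choose $w_t$ of norm $\epsilon$ in the direction of $G_t^\top p_t$, or $w_t=0$ if that vector vanishes. Multiply (2) by $p_T$ and take expectations. Since $\tilde u_t$ and $w_t$ are determined by $\xi_1,\dots,\xi_t$, we can replace $p_T$ by $p_t$ in their terms. The control terms vanish, leaving
$$\epsilon\sum_t\mathbb E\|G_t^\top p_t\|\le\bar p^\top b. \tag{8}$$

By the maximal form of Hoeffding's inequality, outside an event of probability at most $2Ne^{-\lambda^2/18}=1/16$, we have
$$\Big|\sum_{\tau\le t}(Z_\tau\xi_\tau)_i\Big|\le\lambda\bar p_i/3\qquad\text{for all }i,t.$$
In that case every $\chi_t$ equals $1$, because inductively $p_{t-1}\ge2\bar p/3\ge|Z_t\xi_t|/\lambda$.

The variable $X:=\|Q_t\xi_t\|$ satisfies $\mathbb EX^2=\|Q_t\|_F^2$ and $\mathbb EX^4\le3\|Q_t\|_F^4$. Hölder's inequality gives $\mathbb EX\ge\|Q_t\|_F/\sqrt3$, and Cauchy–Schwarz gives $\mathbb E[(1-\chi_t)X]\le\|Q_t\|_F/4$. Pairing $\xi_t$ with $-\xi_t$ and using the triangle inequality, we obtain
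$$\mathbb E\|G_t^\top p_t\|\ge\frac{\mathbb E[\chi_tX]}\lambda\ge\frac{\|Q_t\|_F}{4\lambda}\ge\frac{\operatorname{tr}Q_t}{4\lambda\sqrt m}.$$
Together with (7) and (8), this yields $\alpha\ge\epsilon/(4\lambda\sqrt m)$. Letting $\epsilon\uparrow\epsilon^*$ and using $4\sqrt{18}<17$ proves the first claim.

*Computation.* Substituting the two bounds into (5) gives the stated loss. Theorem 1 and the two bounds also show that both programs have finite values. Constant-factor solutions suffice, and rational linear programming provides them as follows.

In (3), replace each cone by a rational lifted polyhedral cone of polynomial size lying between $\{2\|a\|\le s\}$ and $\{\|a\|\le s\}$. The tower of planar cones in [18], with rational polygons, is enough for this. In (4), round each $\|a_{ij}\|$ up to a rational number within a factor of two, and halve the resulting $\beta$. This is feasible in the original program because $s'\ge0$. Finally, round (5) down within a factor of two. ∎

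**Remark 1.** To certify a ball of initial states, as in [1], treat $x_0-\bar x_0$ as an extra disturbance revealed before the first control. The proofs then apply to the largest common scaling of the two radii, with $T+1$ stages and with $\max\{m,n\}$ in place of $m$.

## VI. A Lower Bound for All Polynomial-Time Certifiers

Randomized ETH states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\delta n})$. By the sparsification lemma [19], $n$ may count clauses rather than variables. Define
$$\kappa(m,T):=\min\{T^{1/2}m^{1/4},(mT)^{1/3}\}.$$
The first term attains the minimum exactly when $m\ge T^2$.

**Theorem 3 (Hardness).** *Assume randomized ETH. Fix a polynomial-time certifier and a rational $\theta\in[0,1]$. There are $c,C>0$ such that, for infinitely many integers $R$, some instance with*
$$m=\lceil R^\theta\rceil,\qquad T=\lceil R^{1-\theta}\rceil+1$$
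*and encoding length at most $R^C$ forces a loss of at least $c\,\kappa(m,T)/\sqrt{\ln R}$. In these instances, $\mathcal U$ is a box and $\mathcal C$ is the whole state space.*

On these instances, $k$ and $\Lambda$ are $O(\ln R)$. For $\theta\ge2/3$, Theorems 2 and 3 therefore agree up to a power of $\ln R$.

We reduce from finding an $\ell$-clique in an $\ell$-partite graph, where $\ell\ge2$ is a constant. We first build a polytope whose image contains a long vector only if the graph has such a clique. We then turn the polytope into an RA problem.

### A. Encoding the vertices

Let the graph have parts $V_1,\dots,V_\ell$ and $\nu$ vertices in total, with $\nu$ large. We may assume that every two parts are joined by an edge. Set $R:=\lceil\nu^{1/\ell}\rceil$, take $m$ and $T$ as in Theorem 3, and define
$$T_0:=T-1,\qquad\kappa:=\kappa(m,T_0),\qquad M:=\lfloor\kappa^2\rfloor,\qquad P:=\lfloor mT_0/M\rfloor .$$
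Then $M\ge\kappa^2/2$ and $mT_0/2\le PM\le mT_0\le4R$. Choose a prime $q\in[R^3,2R^3]$, and let $\Theta:=8\ell\ln q$.

We use three encodings:

- Assign distinct polynomials of degree below $\ell$ over $\mathbb F_q$ to the vertices. Let $g_e(v)$ be the value of the polynomial of $v$ at $e\in\mathbb F_q$.
- For $a=1,\dots,P$, choose an independent uniformly random map $h_a$ from the vertices to $\mathbb F_q$.
- Choose a uniformly random map $f:\mathbb F_q^\ell\to\{\pm1\}^M$.

**Lemma 2 (Random encodings).** *With probability tending to $1$ as $\nu\to\infty$, both of the following hold.*

*(i) For all sets $X_1,\dots,X_P\subseteq\mathbb F_q$ of size at most $M$, fewer than $PM$ vertices $v$ satisfy $h_a(v)\in X_a$ for at least $\ell+2$ indices $a$.*

*(ii) If $0\le\mu(z)\le1/M$ for all $z$ and $\sum_z\mu(z)\le1$, then $\|\sum_z\mu(z)f(z)\|^2\le\Theta$.*

*Proof.* (i) It suffices to consider sets of size exactly $M$, for which there are at most $q^{PM}$ choices. For fixed sets, the vertices satisfy the condition independently, each with probability at most $(PM/q)^{\ell+2}$. The failure probability is thus at most
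$$\big(q\nu(PM/q)^{\ell+2}\big)^{PM}\le\big(2\cdot4^{\ell+2}R^{-\ell-1}\big)^{PM}\to0 .$$

(ii) The vector $M\mu$ is a convex combination of indicators of sets $S$ with $|S|\le M$. There are at most $(2q^\ell)^M$ such sets. A sum $X$ of at most $M$ independent signs satisfies $\mathbb Ee^{X^2/(4M)}\le\sqrt2$. Hence
$$\Pr\Big[\big\|\textstyle\sum_{z\in S}f(z)\big\|^2>\Theta M^2\Big]\le2^{M/2}e^{-\Theta M/4}.$$
The union bound gives a failure probability of at most $(2\sqrt2\,q^{-\ell})^M\to0$. ∎

### B. A polytope of local views

A clique $(v_1,\dots,v_\ell)$ has encoded columns $z=(h_a(v_i))_i$ and $\zeta=(g_e(v_i))_i$. Each local view records one column of each kind and two vertices.

Formally, for every $a$, $e$ and $i<j$, let $\mu_{aeij}$ be a probability distribution on tuples $(z,\zeta,v,v')$. Here $z,\zeta\in\mathbb F_q^\ell$, the vertices $v\in V_i$ and $v'\in V_j$ are adjacent, and
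$$(z_i,z_j)=(h_a(v),h_a(v')),\qquad(\zeta_i,\zeta_j)=(g_e(v),g_e(v')).$$
Let $\mathcal P$ be the possibly empty polytope of all such families $\mu$ satisfying three consistency conditions:

- **(C1)** The law of $(z,\zeta)$ depends only on $(a,e)$.
- **(C2)** The law of $z$ depends only on $a$. We denote it by $\mu_a$.
- **(C3)** The law of $(\zeta,v,v')$ does not depend on $a$.

Concatenate the $P$ segments $\sum_z\mu_a(z)f(z)\in\mathbb R^M$ and pad with zeros to obtain $y(\mu)\in\mathbb R^{mT_0}$. Split this vector into consecutive stages $y_1,\dots,y_{T_0}\in\mathbb R^m$, and define
$$\|y\|_*:=\sum_t\|y_t\|,\qquad\Gamma:=T_0\sqrt m,\qquad\rho:=3(\ell+2)+\sqrt{2\Theta}.$$

**Lemma 3 (Gap).** *If the graph has an $\ell$-clique, then some $\mu\in\mathcal P$ has $\|y(\mu)\|_*\ge\Gamma/2$. If it has none and the conclusions of Lemma 2 hold, then every $\mu\in\mathcal P$ has $\|y(\mu)\|_*\le\rho\Gamma/\kappa$.*

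*Proof.* A clique defines a consistent family of point masses. Its image has $PM$ entries equal to $\pm1$, so $\|y\|_*\ge PM/\sqrt m\ge\Gamma/2$.

Suppose there is no clique, and fix $\mu\in\mathcal P$. Let $S_a:=\{z:\mu_a(z)>1/M\}$, so that $|S_a|\le M$. We claim that
$$\sum_a\mu_a(S_a)\le\ell+2. \tag{9}$$

Call $v\in V_i$ *popular* if $h_a(v)\in\{z_i:z\in S_a\}$ for at least $\ell+2$ indices $a$. By Lemma 2(i), each part has fewer than $4R$ popular vertices. Two distinct vertex polynomials agree at fewer than $\ell$ points. Since $8\ell^2R^2<q$ for large $R$, we can fix $e$ such that $g_e$ is injective on the popular vertices of each part.

Given $\zeta$, each $V_i$ then contains at most one popular vertex $v_i$ with $g_e(v_i)=\zeta_i$. If some $v_i$ is missing, choose any pair of indices containing $i$. Otherwise, choose a pair with $v_i$ and $v_j$ nonadjacent, which exists because there is no clique. In either case, every allowed tuple for this pair and this $\zeta$ contains an unpopular vertex.

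By (C1), we may evaluate the mass at each $\zeta$ using its own chosen pair $(i,j)$. Thus
$$\sum_a\mu_a(S_a)=\sum_\zeta\sum_{v,v'}\sum_a\mu_{aeij}(z\in S_a,\zeta,v,v').$$
Because $v$ or $v'$ is unpopular, the innermost sum has fewer than $\ell+2$ nonzero terms. Each is at most the probability of $(\zeta,v,v')$, which is independent of $a$ by (C3). Summing that probability over $v,v'$ gives the probability of $\zeta$. By (C1), this does not depend on the chosen pair, so its sum over $\zeta$ is $1$. This proves (9).

Now write $y=y'+y''$, where $y'$ collects the terms with $z\in S_a$. By Lemma 2(ii),
$$\|y''\|_*\le\sqrt{T_0}\,\|y''\|\le\sqrt{T_0P\Theta}\le\Gamma\sqrt{\Theta/M}\le\sqrt{2\Theta}\,\Gamma/\kappa .$$
A sign vector supported on one segment meets at most $M/m+2$ stages. Its $\|\cdot\|_*$ norm is therefore at most
$$\sqrt{M(M/m+2)}\le\kappa^2/\sqrt m+\sqrt2\,\kappa\le3\Gamma/\kappa,$$
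where we used $\kappa^3\le mT_0$ and $\kappa^2\le\Gamma$. By (9), $\|y'\|_*\le3(\ell+2)\Gamma/\kappa$. Adding the two bounds completes the proof. ∎

### C. The reach-avoid problem

*Proof of Theorem 3.* Write (C1)–(C3) as $W\mu=0$, and write $y(\mu)=\Phi\mu$, where $W$ and $\Phi$ have entries in $\{0,\pm1\}$. Let $n_0$ be the number of distributions in a family. The consistency equations force their total masses to be equal. Hence
$$\mathcal P=\{\mu\ge0:W\mu=0,\ \mathbf 1^\top\mu=n_0\}.$$

The state consists of a clock $\tau$, a shift register $r\in(\mathbb R^m)^{T_0}$ and an output $\psi$, with dynamics
$$\tau^+=\tau+1,\qquad r^+=(r_2,\dots,r_{T_0},d),\qquad\psi^+=n_0\Phi^\top r+W^\top u.$$
Let $\mathcal T:=\{|\tau-T|<1,\ \psi<\mathbf 1\}$. Let $\mathcal U$ be the box of radius $m_u!\,(1+n_0mT_0)$, where $m_u$ is the dimension of $u$. Take $\bar x_0=0$ and zero nominal controls. This is a valid instance, and its tolerance is finite because $\mathcal U$ is bounded and $\Phi\ne0$.

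The clock permits arrival only at time $T$. The controller succeeds exactly when, having seen $w=(w_1,\dots,w_{T_0})$, it chooses $u\in\mathcal U$ with
$$n_0\Phi^\top w+W^\top u<\mathbf 1. \tag{10}$$

*If there is a clique,* take $\mu$ from Lemma 3. Multiplying (10) by $\mu$ gives $\langle y(\mu),w\rangle<1$. For $\epsilon\ge2/\Gamma$, the disturbance violates this by aligning each $w_t$ with $y_t$. The certifier must therefore return $\hat\epsilon<2/\Gamma$.

*If there is no clique,* assume the conclusions of Lemma 2, and let $\epsilon_0:=\kappa/(2\rho\Gamma)\le1$. Whenever $\|w_t\|\le\epsilon_0$ for all $t$, Lemma 3 gives $\langle y(\mu),w\rangle\le1/2$ on $\mathcal P$. By Farkas' lemma, the system
$$W^\top u\le\tfrac12\mathbf 1-n_0\Phi^\top w$$
is solvable. Its right side has entries of magnitude at most $1+n_0mT_0$. Some solution is determined by a nonsingular square subsystem, with all other coordinates zero, and Cramer's rule places that solution in $\mathcal U$. Thus $\epsilon^*\ge\epsilon_0$. A loss of at most $\kappa/(4\rho)$ then implies $\hat\epsilon\ge2/\Gamma$.

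It remains to count. The vector $\mu$ has at most $Pq\ell^2q^{2\ell}\nu^2=O_\ell(\nu^{10})$ entries. The instance can be constructed in time $O_\ell(\nu^{c_1})$ for an absolute constant $c_1$, so its length is at most $R^{C_\ell}$ for large $R$. Moreover, $\kappa/(4\rho)\ge c_\ell\,\kappa(m,T)/\sqrt{\ln R}$ for some $c_\ell>0$.

Suppose that the theorem fails. Then, for every $\ell$, the loss is at most $\kappa/(4\rho)$ on all sufficiently large constructed instances. Comparing $\hat\epsilon$ with $2/\Gamma$ decides the clique problem with bounded error in time $O_\ell(\nu^{c_2})$, where $c_2\ge3$ is independent of $\ell$.

Given a 3-SAT formula with $n$ clauses, divide the clauses evenly into $\ell$ groups. Let $V_i$ contain the satisfying assignments to the variables of group $i$, and join assignments that agree on shared variables. This graph has an $\ell$-clique exactly when the formula is satisfiable, and $\nu\le\ell\,8^{\lceil n/\ell\rceil}$. We could thus decide 3-SAT in time $O_\ell(8^{c_2n/\ell})$ for every $\ell$, contradicting randomized ETH. ∎

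**Remark 2.** In these instances, an optimal policy minimizes the largest entry of the left side of (10) over $\mathcal U$, which is an LP. A certifier can compute this policy itself, so receiving a perfectly learned policy would not help. Theorem 3 also applies to any class of explicitly described nonlinear systems that includes these linear ones.

## VII. Conclusion and Future Work

For linear RA problems with polyhedral sets and a fixed arrival time, polynomial-time certification can reduce the unbounded loss of open-loop certificates to $T^{1/2}m^{1/4}$, up to logarithmic factors. Under randomized ETH, this is the best possible when $m\ge T^2$.

We have not determined the optimal loss for smaller $m$. For a scalar disturbance, our bounds leave the exponent of $T$ between $1/3$ and $1/2$. Our lower bound also uses state and control dimensions much larger than $m$, so it does not rule out better certificates for small systems. Future work may address both questions and evaluate the multiscale controller experimentally.

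## References

[1] J. Li, D. Lee, J. Lee, K. S. Dong, S. Sojoudi, and C. Tomlin, "Certifiable reachability learning using a new Lipschitz continuous value function," *IEEE Robotics and Automation Letters*, 2025. arXiv:2408.07866.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, 2004.

[3] P. Goulart, E. Kerrigan, and J. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, 2006.

[4] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 2012.

[5] A. Ben-Tal, O. El Housni, and V. Goyal, "A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization," *Math. Program.*, 2020.

[6] S. Thomä, G. Walther, and M. Schiffer, "Designing tractable piecewise affine policies for multi-stage adjustable robust optimization," arXiv:2207.00403.

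[7] M. Hadjiyiannis, P. Goulart, and D. Kuhn, "A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization," *IEEE CDC*, 2011.

[8] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, 2001.

[9] A. Brieden, "Geometric optimization problems likely not contained in APX," *Discrete Comput. Geom.*, 2002.

[10] C. Knauer, S. König, and D. Werner, "Fixed parameter complexity and approximability of norm maximization," arXiv:1307.6414.

[11] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications," arXiv:2605.25303.

[12] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni, "Robust combinatorial optimization with exponential scenarios," *IPCO*, 2007.

[13] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606.

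[14] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[15] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Trans. Comput. Theory*, 2009.

[16] Karthik C. S., B. Laekhanukit, and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *J. ACM*, 2019.

[17] G. Schechtman, "Random embeddings of Euclidean spaces in sequence spaces," *Israel J. Math.*, 1981.

[18] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.
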